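\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\Ob{\overline{\Omega}}
\def\HH{\mathcal{H}}
\def\LL{\mathcal{L}}
\def\EE{\mathcal{E}}
\def\FF{\mathcal{F}}
\def\DD{\mathcal{D}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\s}{\sigma}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}
\newtheorem{exam}[teo]{Example}

\title[Optimal networks for congested transport]{Generic existence of optimal networks for congested transport in uniformly convex planar regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A connected network of roads has to be built in a planar region so as to minimize the sum of a congestion cost on the roads, a quadratic congestion cost outside them, and a multiple of the length. Roads may collapse onto each other along minimizing sequences, and so far the problem has been treated through a relaxation with real multiplicities. For a uniformly convex region of class $C^2$ and a class of road costs containing all superlinear powers, we prove that the original problem has a solution for a dense $G_\delta$ set of smooth data. For all data in the dual of $H^1$, its infimum is the minimum of a problem with integer multiplicities. Real multiplicities may give a strictly smaller value.
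\end{abstract}

\maketitle

\section{Introduction}\label{sintro}

An overloaded road can be relieved by widening it, or by building another one at some distance. We ask which remedy is selected by the continuous traffic model of Buttazzo, Carlier and Guarino Lo Bianco \cite[Section 4]{bcg}. This amounts to asking whether their optimization problem has a solution.

In this model the city is a domain $\O\subset\R^2$, and a datum $f=f^+-f^-$ with zero mean describes the origins and destinations of the trips. A {\it network} is a compact connected set $\Sigma\subset\Ob$ with $\HH^1(\Sigma)<+\infty$; we denote by $t$ a measurable unit tangent field on it. The traffic flux is a vector measure
$$J=\s\,\LL^2\lfloor\O+m\,t\,\HH^1\lfloor\Sigma,\qquad\s\in L^2(\O;\R^2),\quad m\in L^1(\Sigma),$$
and the pair $(\Sigma,J)$ is {\it admissible} if
\be\label{adm}
\int\nabla\phi\cdot dJ=\langle f,\phi\rangle\qquad\text{for all }\phi\in C^\infty(\Ob).
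\ee
Given a congestion function $H$ for the roads and a construction cost $k>0$, the problem is
\be\label{pb}
\min\Big\{\frac12\int_\O|\s|^2\,dx+\int_\Sigma H(m)\,d\HH^1+k\HH^1(\Sigma)\ :\ (\Sigma,J)\text{ admissible}\Big\}.
\ee
The following assumptions are in force in the whole paper:
\begin{itemize}
\item[-] $\O$ is bounded and convex, and $\partial\O$ is of class $C^2$ with positive curvature;
\item[-] $H\in C^1(\R)$ is even and superlinear, $H(0)=0$, and on $(0,+\infty)$ it is of class $C^3$ with $H''>0$. Any multiple of a power $|m|^\alpha$, $\alpha>1$, is allowed.
\end{itemize}
We set $g=k+H$.

The cost in \eqref{pb} is not lower semicontinuous. If two roads with flux $m$ collapse onto one, the limit costs $g(2m)$ per unit length, which exceeds $2g(m)$ for large $m$. For this reason it is stated in \cite{bcg} that \eqref{pb} has in general no solution, and a relaxed problem is proposed in which roads have a real multiplicity $a\ge1$. This means replacing $g$ by $\tau_\R(m)=\min_{a\ge1}a\,g(m/a)$. Alberti, Buttazzo, Guarino Lo Bianco and Oudet \cite{abgo} proved existence, again with real multiplicities, for the dual problem of reinforcing a membrane with a network of given length; see \cite{bm} for an eigenvalue version. To our knowledge, no existence theorem for the unrelaxed problem was available.

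Our main result, Theorem \ref{main}, is that {\it problem \eqref{pb} has a solution for all $f$ in a dense $G_\delta$ subset of the zero mean functions in $C^\infty(\Ob)$}. The same holds in $C^j(\Ob)$, and in $L^q(\O)$ for $1<q<\infty$. There is no smallness condition on the traffic, and for these data no minimizing sequence develops multiplicities. It follows that, for every zero mean $f$ in the dual of $H^1(\O)$, the infimum in \eqref{pb} is the minimum of a problem with {\it integer} multiplicities. The problem with real multiplicities has a strictly smaller value on a nonempty open set of data (Example \ref{gap}), so it is a different model rather than the relaxation of \eqref{pb}. Existence can fail when $f$ is a measure with atoms (Example \ref{nonex}). We do not know whether it can fail for a smooth $f$.

The mechanism is that coincident lanes repel each other. A multiple road that exchanges traffic with its surroundings can be opened into a lens of small width $\eps$, with a gain of order $\eps$ and a loss of order $\eps^2$. So an optimal multiple road should carry a constant flux and be straight. The Newtonian potential of $f$ would then be analytic along a segment, which is false for generic $f$.

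The difficulty is that the multiple part of the network is only a measurable set. It could be a Cantor set of positive length, with small loops in all the gaps, and such loops can be profitable because they help the traffic that crosses the road. We find the threshold for the crossing flux beyond which a multiple road splits. We then prove a comparison estimate that remains valid at the threshold itself, and iterate it to any order at almost every multiple point. No regularity of the network is needed.

Subadditive envelopes such as the one in Section \ref{srel} are classical in the relaxation of jump energies \cite{bbb,br}. The null Lagrangian in Section \ref{scomp} is in the spirit of the calibrations of \cite{abd}. Abstract principles of generic existence, such as \cite{ba}, require lower semicontinuity in a strong topology; they do not apply here, since lanes can collapse while $\s$ converges strongly. We also mention \cite{clls}, on the regularity of optimal networks that carry a Dirichlet condition, and \cite{cms}, on generic uniqueness in branched transport. In those two problems existence follows from the direct method.

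\section{Relaxed formulation with integer multiplicities}\label{srel}

In this section a road may have any number $N$ of coincident lanes, so that its cost becomes
$$\tau(m)=\min\big\{N\,g(m/N)\ :\ N=1,2,\dots\big\}.$$
The function $\tau$ is even, continuous, increasing in $|m|$ and, by the convexity of $g$, subadditive. Moreover $\tau(0)=k$ and $\tau(m)\ge c_0|m|$, where $c_0=\min_{m>0}g(m)/m$.

The difference $g(m)-2g(m/2)$ increases strictly for $m>0$, and by superlinearity it vanishes at some $m_*>0$. Since $a\mapsto a\,g(m/a)$ is convex,
$$\tau(m)=g(m)\iff|m|\le m_*.$$
The optimal $N$ is unique except for a discrete set of values of $m$, which includes $\pm m_*$; we call these values {\it thresholds}. Comparing $N$ with $2N$ gives $|m|/N\le m_*$. Hence $\tau$ is Lipschitz, and $\tau'(m)=g'(m/N)$ away from the thresholds.

For an even function $\vartheta\ge0$ we set
$$\EE_\vartheta(\Sigma,J)=\frac12\int_\O|\s|^2\,dx+\int_\Sigma\vartheta(m)\,d\HH^1,$$
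and we denote by $V_\vartheta(f)$ its infimum over admissible pairs. Problem \eqref{pb} corresponds to $\vartheta=g$. A minimizer of $\EE_\tau$ is called a {\it relaxed solution}.

Let $X$ be the space of $f\in H^1(\O)'$ with $\langle f,1\rangle=0$. Let $\s_f$ be the gradient of the solution of the Neumann problem with datum $f$, extended by zero. Adding $\s_{f'-f}$ to $\s$ shows that each $V_\vartheta$ is continuous on $X$.

A divergence free measure in the plane has the form $D^\perp v=(D_yv,-D_xv)$, for a {\it stream function} $v\in BV_{\rm loc}$. If it differs from $J$ by an integrable field, then $v\in SBV_{\rm loc}$, its jump set $S_v$ lies in $\Sigma$ up to a null set, and its jump $[v]$ in the direction $(-t_2,t_1)$ is $m$. This also shows that, for $f\in X$, there is no loss in taking the flux on $\Sigma$ tangential.

\begin{prop}\label{lsc}
Let $f_n\to f$ in $X$, and let $(\Sigma_n,J_n)$ be admissible for $f_n$ with $\EE_\tau(\Sigma_n,J_n)$ bounded. Along a subsequence, $\Sigma_n\to\Sigma$ in the Hausdorff distance and $J_n\rightharpoonup J$, where $(\Sigma,J)$ is admissible for $f$. Moreover
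$$\EE_\vartheta(\Sigma,J)\le\liminf_n\EE_\vartheta(\Sigma_n,J_n)$$
for every $\vartheta$ that is even, continuous, subadditive and nondecreasing in $|m|$, with $\vartheta(0)>0$.
\end{prop}

\begin{proof}
Let $v_n$ be the stream function of $J_n-\s_{f_n}$ that vanishes outside $\Ob$. The quantities $\|v_n\|_{BV}$, $\|\nabla v_n\|_{L^2}$ and $\HH^1(\Sigma_n)$ are bounded. By the compactness and semicontinuity theorems in $SBV$ \cite{am,afp,br}, a subsequence converges in $L^1$ to some $v\in SBV$, with $\nabla v_n\rightharpoonup\nabla v$ in $L^2$ and
$$\int_{S_v\cap A}\vartheta([v])\,d\HH^1\le\liminf_n\int_{S_{v_n}\cap A}\vartheta([v_n])\,d\HH^1\qquad\text{for every open set }A.$$
By the theorems of Blaschke and Go\l\k{a}b we may assume that $\Sigma_n$ converges to a network $\Sigma$, with $\HH^1(\Sigma\cap A)\le\liminf_n\HH^1(\Sigma_n\cap A)$. The function $v$ is locally $H^1$ outside $\Sigma$, so $J=\s_f+D^\perp v$ gives an admissible pair.

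Any weak limit of the measures $\vartheta(m_n)\HH^1\lfloor\Sigma_n$ dominates both $\vartheta(0)\HH^1\lfloor\Sigma$ and $\vartheta(m)\HH^1\lfloor\{m\ne0\}$. Hence it dominates $\vartheta(m)\HH^1\lfloor\Sigma$.
\end{proof}

In particular, relaxed solutions exist for every $f\in X$. We measure their use of multiple lanes by
$$\delta(f)=\sup\Big\{\int_\Sigma\big(\tau(m)-\tau(m_*)\big)_+\,d\HH^1\ :\ (\Sigma,J)\text{ is a relaxed solution}\Big\}.$$

\begin{prop}\label{usc}
The function $\delta$ is upper semicontinuous on $X$.
\end{prop}

\begin{proof}
The integral equals $V_\tau(f)-\EE_\vartheta(\Sigma,J)$, where $\vartheta=\tau\wedge\tau(m_*)$ is subadditive. By Proposition \ref{lsc} and the continuity of $V_\tau$, relaxed solutions for $f_n\to f$ converge, along a subsequence, to a relaxed solution for $f$. The claim follows from the lower semicontinuity of $\EE_\vartheta$.
\end{proof}

\section{The potential of a relaxed solution}\label{spot}

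From here to the end of Section \ref{sflat} we fix $f\in X\cap L^\infty(\O)$ and a relaxed solution with $\HH^1(\Sigma)>0$. We extend $f$ by zero and denote by $w$ its Newtonian potential. Thus $-\Delta w=f$ in $\R^2$, and $w\in C^{1,\alpha}_{\rm loc}$ for all $\alpha<1$.

\begin{prop}\label{pot}
At almost every point of $\Sigma$, the flux $m$ is not a threshold. There is $u\in H^1(\O)$ with $\s=\nabla u$, whose trace on $\Sigma$ is continuous and is Lipschitz along every arc parametrized by length, with $\partial_tu=\tau'(m)$. If $B$ is a disc and $D\subset\O$ is a component of $B\setminus\Sigma$, then $u-w$ is harmonic in $D$ and continuous on $\overline D\cap B$.
\end{prop}

\begin{proof}
Choose measurably an optimal number of lanes $N$ at each point, and set $\pi=g'(m/N)$. Let $(\xi,\varphi)\in L^2(\O;\R^2)\times L^2(\Sigma)$ be orthogonal to all pairs $(\nabla\psi,\partial_t\psi)$ with $\psi$ smooth. Then $(\s+\eps\xi,m+\eps\varphi)$ is admissible. Since $\tau$ is Lipschitz and $N g(\cdot/N)$ touches it from above at $m$, minimality and Fatou's lemma give $\int\s\cdot\xi+\int_\Sigma\pi\varphi\ge0$. Changing signs gives equality. Hence $(\s,\pi)$ is a strong limit of pairs $(\nabla\psi_n,\partial_t\psi_n)$.

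Normalize $\psi_n$ to vanish at a fixed point of $\Sigma$. Any two points of $\Sigma$ are joined by a simple arc, so $\psi_n$ converges uniformly on $\Sigma$. Arcs have positive capacity. Therefore $\psi_n$ also converges in $H^1(\O)$ to some $u$, and the uniform limit is the only continuous representative of the trace of $u$. Its derivative along arcs is $\pi$.

Thus $\pi$ is determined by $\s$ and does not depend on the choice of $N$. As $g'$ is injective, thresholds occur only on a null set. Finally, $\Delta(u-w)=0$ in $D$ by \eqref{adm}. Continuity up to $\Sigma$ follows from Wiener's criterion, because $\Sigma$ is a continuum.
\end{proof}

Orient $t$ so that $m\ge0$, and let
$$Z=\{z\in\Sigma\ :\ m(z)>m_*\}$$
be the multiple part of the network. At $z\in Z$ we use Cartesian coordinates $(x,y)$ centered at $z$, with the $x$-axis along $t(z)$, and we write $r=|(x,y)|$. If $z\in\partial\O$, the $y$-axis points into $\O$. By the structure of continua of finite length \cite[Chapter 3]{fa} and of $BV$ functions \cite{afp}, we may remove a null set from $Z$ and assume the following at each of its points.
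\begin{itemize}
\item[-] We have $y=o(r)$ on $\Sigma$, $\HH^1(\Sigma\cap B_r)=2r+o(r)$, and $\int_{B_r}|\s|^2=o(r)$.
\item[-] The point $z$ is interior to a simple arc of $\Sigma$ whose arclength parametrization has derivative $t(z)$ at $z$.
\item[-] It is a Lebesgue point of $m$ and $t$, the value $m(z)$ is not a threshold, and the stream function of $J-\nabla w$ has approximate jump $m(z)$ at $z$.
\end{itemize}
The part of $\Sigma\cap B_{2r}$ outside that arc has length $o(r)$. So, for small $r$,
\be\label{arc}
\text{every point of $\Sigma\cap B_r$ is joined to $z$ by a simple arc in $\Sigma\cap B_{2r}$.}
\ee
For small $\rho$, the cones $K_z^\pm=B_\rho\cap\{\pm y>|x|/2\}$ lie in two different components $\O_z^\pm$ of $B_\rho\setminus\Sigma$. If $z\in\partial\O$, then $B_\rho\setminus\Ob\subset\O_z^-$, so that $\O_z^+\subset\O$. In that case all statements about $u$ refer to the upper side only.

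With $N\ge2$ the optimal number of lanes for $m(z)$, we set
$$m_0=m(z)/N,\qquad p=g'(m_0),\qquad\lambda_c=\sqrt{g(m_0)g''(m_0)}.$$
Let $s>1/2$ be a noninteger such that $w$ is of class $C^s$ near $z$, and let $w_s$ be the Taylor polynomial of $w$ at $z$ of degree less than $s$. We say that $u$ has an {\it expansion of order $s$} at $z$ if there are polynomials
$$P_z^\pm=u(z)+px+\lambda^\pm y+\dots,$$
of degree less than $\max\{s,2\}$, such that $P_z^\pm-w_s$ is harmonic and $u=P_z^\pm+O(r^s)$ in $\O_z^\pm$. On $\partial\O$ we set $\lambda^-=0$. Interior estimates for harmonic functions then give
\be\label{grad}
\nabla u=\nabla P_z^\pm+O(r^{s-1})\qquad\text{in }K_z^\pm.
\ee

We shall often use the following device. Suppose that finitely many estimates hold at almost every point of $Z$, with constants and radii depending on the point. Up to a null set, $Z$ is a countable union of {\it uniform sets} $E$, on each of which the constants and radii are fixed. We always require in addition that:
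\begin{itemize}
\item[-] $E\Subset\O$ or $E\subset\partial\O$, and the coordinate frames at points of $E$ differ by less than $1/100$;
\item[-] $m(E)$ lies in a compact interval without thresholds, and the coefficients of $P_z^\pm$ are bounded on $E$;
\item[-] at every point of $E$ we have $|y|\le|x|/10$ on $\Sigma\cap B_\rho$, and $\HH^1(\Sigma\cap B_r)\le3r$ for $r\le\rho$.
\end{itemize}
Almost every $z\in Z$ is a point of (outer) density of a uniform set $E\ni z$, and then
\be\label{dens}
\dist\big(z+x\,t(z),E\big)=o(|x|)\qquad\text{as }x\to0.
\ee
If $z,z'\in E$ and $|z-z'|\le\ell$, the cones $K_z^\pm$ and $K_{z'}^\pm$ share a disc of radius $c\ell$ at distance at most $C\ell$ from $z$. For expansions of order $s>1$, the equivalence of norms on polynomials gives
\be\label{whit}
|P_z^\pm-P_{z'}^\pm|+\ell\,|\nabla P_z^\pm-\nabla P_{z'}^\pm|\le C\ell^s\qquad\text{in }B_{2\ell}(z).
\ee

\section{Comparison with a straight road}\label{scomp}

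In this section we compare the network between two points of $Z$ with the segment joining them. We begin with an inequality for a single cross-section.

Fix $z\in Z$ and put $M_0=m(z)$ and $\|v\|=\dist(v,m_0\mathbb Z)$. For $A\ge4/m_0$, let $\chi$ be the $m_0$-periodic function with
$$\chi(v)=\frac{v\,(1-2|v|/m_0)}{1+A|v|}\qquad\text{for }|v|\le m_0/2.$$
It is of class $C^1$, and
\be\label{chi}
|\chi|\le\frac1A,\qquad-\frac12\le\chi'(v)\le\frac1{(1+A\|v\|)^2},\qquad|1-\chi'(v)|\le C_A\|v\|.
\ee
Consider a finite, possibly empty, family of roads with fluxes $m_i$, none of which is a threshold, and angles $\theta_i\in(-\pi/2,\pi/2)$. With $M=\sum m_i$, its {\it excess} is
$$\omega=\sum_i\frac{\tau(m_i)}{\cos\theta_i}-\tau(M_0)-p(M-M_0)+\Lambda(M-M_0)^2.$$

\begin{lem}\label{alg}
If $\Lambda$ and then $A$ are chosen large enough, there is $C$ such that
\be\label{alg1}
\sum_i\frac{\theta_i^2+|\tau'(m_i)-p|^2+\|m_i\|^2}{\cos\theta_i}+\Big(1\wedge\sum_i\|m_i\|\Big)^2\le C\omega.
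\ee
Moreover, for $\lambda=\pm\lambda_c$ and arbitrary real numbers $v_i$,
\be\label{alg2}
\sum_i\frac{|\tau'(m_i)-p\cos\theta_i-\lambda\sin\theta_i|^2}{\cos\theta_i}\le C\Big(\omega-\lambda\sum_i\big(\chi(v_i+m_i)-\chi(v_i)\big)\tan\theta_i\Big).
\ee
\end{lem}

\begin{proof}
Let $\hat\tau=\tau$, except that $\hat\tau(0)=0$. Since $\hat\tau$ is nonnegative and is $C^2$ near $M_0$, we can fix $\Lambda$ so that $\hat\tau(M)-\tau(M_0)-p(M-M_0)+\frac\Lambda2(M-M_0)^2\ge0$ for all $M$.

Split each road into its optimal number $N_i$ of equal lanes, and let $(\mu_j,\theta_j)$ be the resulting list of lanes. Then
$$\omega\ge\sum_jg(\mu_j)\Big(\frac1{\cos\theta_j}-1\Big)+\Big(\sum_jg(\mu_j)-\hat\tau(M)\Big)+\frac\Lambda2(M-M_0)^2,$$
where the three terms are nonnegative. Also $\omega\ge\sum_jg(\mu_j)/\cos\theta_j-C$. By compactness, the strict convexity of $g$ and the uniqueness of $N$, a family with small excess has exactly $N$ lanes, all close to $(m_0,0)$.

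Suppose first that $\omega\le\eps_0$, with $\eps_0$ small. For a lane of the road $i$, write $\mu_j=m_0+\eta$, $\theta=\theta_i$ and $\varrho=|\eta|+|\theta|$. With $g$ and $g''$ evaluated at $m_0$, Taylor's formula gives
$$\omega\ge\sum_{\rm lanes}(Q-C\varrho^3),\qquad Q=\tfrac12g''\eta^2+\tfrac12g\,\theta^2.$$
This proves \eqref{alg1}.

By periodicity and \eqref{chi}, we have $\chi(v_i+m_i)-\chi(v_i)=\kappa N_i\eta$ with $-\frac12\le\kappa\le(1+A|\eta|/2)^{-1}$. So each lane contributes at least $Q-\kappa\lambda\eta\theta-C\varrho^3$ to the bracket in \eqref{alg2}. Put $\xi=g''\eta-\lambda\theta$. Since $\lambda^2=gg''$, we have $Q-\lambda\eta\theta=\xi^2/(2g'')$ and $|\lambda\eta\theta|\le Q$. Treating $\kappa\ge0$ and $\kappa<0$ separately, we obtain
$$Q-\kappa\lambda\eta\theta\ge c\,\xi^2+c\,(1\wedge A|\eta|)\,\varrho^2.$$
On the other hand $\varrho\le C(|\eta|+|\xi|)$, so that $\varrho^3\le C(|\eta|\varrho^2+\varrho\,\xi^2)$. These constants do not depend on $A$. For $\eps_0$ small and $A$ large, the contribution of the lane is therefore at least $c(\xi^2+\varrho^3)$. This proves \eqref{alg2}, because $|\tau'(m_i)-p\cos\theta-\lambda\sin\theta|\le|\xi|+C\varrho^2$.

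If $\omega>\eps_0$, then $\sum_i1/\cos\theta_i\le C\omega$, and all the numerators in the statement are bounded. The term containing $\chi$ is at most $C\omega/A$, which is less than $\omega/2$ for large $A$.
\end{proof}

Now let $E$ be a uniform set for expansions of order $s$ and for the constants of Lemma \ref{alg}, with $s<2$ if $E\subset\partial\O$. Take $a,b\in E$, in the order given by $t$, with $\ell=|b-a|$ small. Let $R$ be the open square with diagonal $[a,b]$, and let $z\in E\cap\overline R$. In the rest of the section we move the coordinates slightly, so that
$$a=(0,0),\quad b=(\ell,0),\quad R=\{|y|<d(x)\},\quad d(x)=\min\{x,\ell-x\}.$$
On $\Sigma_R=\Sigma\cap R$ we take $t=(\cos\theta,\sin\theta)$ with $\theta\in(-\pi/2,\pi/2]$, so $m$ may change sign there. We assume that we are given a function
$$U=px+Y,\qquad Y=Y_0+q\,y_+,$$
where $|q|\le C$, and $Y_0$ is a polynomial of bounded degree and coefficients vanishing on $\{y=0\}$, such that in $R$
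\be\label{U}
\nabla(px+Y_0)=\nabla P_z^-+O(\ell^{s-1}),\qquad\nabla(px+Y_0+qy)=\nabla P_z^++O(\ell^{s-1}).
\ee
If $E\subset\partial\O$, the first condition is replaced by $Y_0=0$.

If $E\Subset\O$, set $G=\nabla(P_z^-+w-w_s)$. If $E\subset\partial\O$, write $\partial\O$ locally as $\{y=\gamma(x)\}$, set
$$G=\Big(p,\ p\gamma'(x)-\int_{\gamma(x)}^yf(x,y')\,dy'\Big),$$
and extend $\s$ by $G$ outside $\O$. This does not change $\dive J$, since $G$ is tangent to $\partial\O$, and it adds the same constant to the cost of all competitors. In both cases, near $\overline R$,
$$-\dive G=f,\qquad G=\nabla(px+Y_0)+O(\ell^{s-1}),\qquad J=G+D^\perp v.$$

The sides of $R$ lie in the cones at $a$ and $b$. Hence $\Sigma\cap\partial R=\{a,b\}$, and \eqref{grad}, \eqref{whit} and \eqref{U} give
\be\label{side}
\int_{\partial R}|\s-\nabla U|^2\,d\HH^1\le C\ell^{2s-1}.
\ee
For $s>1$ they even give $|\s-\nabla U|\le C\ell^{s-1}$ on $\partial R$; for $s<1$ only \eqref{grad} is needed. So the traces $v^\pm(x)=v(x,\pm d(x))$ satisfy
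\be\label{trace}
\int_0^\ell|(v^+)'+q|^2+|(v^-)'|^2\,dx\le C\ell^{2s-1}.
\ee
For $z'\in E\cap\overline R$, the segments from $z'$ to the vertices $(\ell/2,\pm\ell/2)$ lie in $K_{z'}^\pm$. Integrating $\nabla v$ along them and using \eqref{trace}, we find
\be\label{jump}
v^+-v^-=m(z')+O(\ell^s+|q|\ell)\qquad\text{on }(0,\ell).
\ee

To {\it straighten} the network in $R$ means to replace $\Sigma_R$ by $[a,b]$, and $v$ by $v^\pm(x)$ in $R\cap\{\pm y>0\}$. The new set is connected, and the trace of $v$ on $\partial R$ is unchanged. In the boundary case $[a,b]\subset\Ob$, and $v$, which is constant outside $\O$, is unchanged there. So the new pair is admissible.

Let $\omega(x)$ and $M(x)$ be the excess and the total flux of the roads of $\Sigma_R$ that meet the vertical line through $(x,0)$. We set
$$\bar\omega=\int_0^\ell\omega(x)\,dx+\int_{\Sigma_R\cap\{\theta=\pi/2\}}\tau(m)\,d\HH^1,\qquad\DD=\int_R|\s-\nabla U|^2,\qquad h=\sup_{\Sigma_R}|y|.$$
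By the area formula, \eqref{alg1} and \eqref{alg2} can be integrated in $x$. The vertical part of $\Sigma_R$ causes no problem if we also take $A\ge4\lambda_c/k$. Every point of $\Sigma_R$ is joined to $a$ or $b$ within $\overline R$, and $\HH^1(\Sigma_R)\le C\ell$. Therefore
\be\label{tilt}
\int_{\Sigma_R}\theta^2+|\tau'(m)-p|^2+\|m\|^2\,d\HH^1\le C\bar\omega,\qquad h^2\le C\ell\bar\omega.
\ee

\begin{prop}\label{crude}
For small $\ell$ we have $\DD+\bar\omega\le C(\ell^{2s}+\ell^3)$, and straightening increases $\EE_\tau$ by at most $C(\ell^{2s}+\ell^3)$.
\end{prop}

\begin{proof}
Straightening does not change $\int_R\nabla U\cdot dJ$, where only the tangential derivative of $U$ is used on the roads. So it changes $\EE_\tau$ by the same amount as
\begin{align*}
\FF&=\frac12\int_R|\s-\nabla U|^2+\int_{\Sigma_R}\big(\tau(m)-m\,\partial_tU\big)\,d\HH^1-\ell\big(\tau(M_0)-pM_0\big)\\
&=\frac12\DD+\bar\omega-\Lambda\int_0^\ell(M-M_0)^2\,dx-I,\qquad\text{where }I=\int_{\Sigma_R}m\,\partial_tY\,d\HH^1.
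\end{align*}
By \eqref{trace} and \eqref{jump}, the value of $\FF$ after straightening is at most $C(\ell^{2s}+q^2\ell^3)$. Since $M=v^+-v^--\int\partial_yv\,dy$ and $|\partial_yv|\le|\s-\nabla U|+C\ell^{s-1}$, we have
$$\int_0^\ell(M-M_0)^2\,dx\le C\ell\,(\DD+\ell^{2s}+q^2\ell^2).$$
Minimality thus gives
\be\label{min}
\tfrac13\DD+\bar\omega\le I+C(\ell^{2s}+q^2\ell^3).
\ee

To estimate $I$ we may assume $h>0$. Let $Y_h(x,y)=Y\big(x,(-2h)\vee y\wedge2h\big)$. Then $Y_h=Y$ near $\Sigma_R$, $|Y_h|\le Ch$, and $|\nabla Y_h|\le C\zeta$, where $\zeta=1_{\{|y|<2h\}}+h$. For $\Theta\in C^1(\R)$ Lipschitz, test the divergence free measure $D^\perp\Theta(v)$ with $Y_h$ in $R$. As $Y_h$ vanishes at $a$ and $b$, we get
\be\label{null}
\Big|\int_{\Sigma_R}[\Theta(v)]\,\partial_tY\,d\HH^1\Big|\le C\int_R\zeta\,|\Theta'(v)||\nabla v|+Ch\int_{\partial R}|\Theta'(v)||\nabla v|\,d\HH^1.
\ee
Take $\Theta(v)=v$. Since $|\nabla v|\le|\s-\nabla U|+C\ell^{s-1}+|q|$ and $\int_R(\zeta+\zeta^2)\le Ch\ell$, this gives
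\be\label{I}
|I|\le C\sqrt{h\ell\DD}+Ch\ell^s+C|q|h\ell.
\ee
By \eqref{tilt}, $h\ell^s\le C\ell\bar\omega+\ell^{2s}$ and $h\ell\le C\ell^{3/2}\bar\omega^{1/2}$. Inserting \eqref{I} in \eqref{min} and using Young's inequality, we obtain the first claim. The same bounds then give $\FF\ge-C(\ell^{2s}+\ell^3)$, which proves the second.
\end{proof}

The term $\ell^3$ is the possible gain from small loops. The next result removes it when the crossing flux is at most $\lambda_c$, including the case of equality.

\begin{prop}\label{fine}
Assume that $q=0$ and that one of the following holds:
\begin{itemize}
\item[(a)] $\partial_yY(x,0)=\lambda+O(\ell)$ on $(0,\ell)$, with a fixed $|\lambda|<\lambda_c$;
\item[(b)] $\partial_yY(x,0)\equiv\lambda$, with $|\lambda|=\lambda_c$.
\end{itemize}
Then, for small $\ell$,
$$\DD+\int_{\Sigma_R}|\partial_t(u-U)|^2\,d\HH^1\le C\ell^{2s}.$$
\end{prop}

\begin{proof}
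By \eqref{min} and \eqref{I}, either $\bar\omega\le C\ell^{2s}$ or $\bar\omega^2\le Ch\ell\DD$. In the second case $h^2\bar\omega\le C\ell\bar\omega^2\le Ch\ell^2\DD$. So in both cases
\be\label{hom}
h\bar\omega\le C\ell\,(\DD+\ell^{2s}).
\ee

Normalize $v$ by $v^-(0)=0$, and split $m=[\chi(v)]+[\Theta(v)]$, where $\Theta(v)=v-\chi(v)$. By \eqref{chi}, $|\Theta'(v)|\le C\|v\|$. On $\partial R$ we have $\|v\|\le C\ell^s$, by \eqref{trace} and \eqref{jump}. Following $v$ along a vertical line and using \eqref{alg1}, we find
$$\sup_y\|v(x,y)\|^2\le C\Big(\ell^{2s}+\ell\int|\partial_yv|^2\,dy+\omega(x)\Big).$$
Together with \eqref{hom}, this gives $\int_R\zeta^2\|v\|^2\le C\ell(\DD+\ell^{2s})$. Hence \eqref{null} yields
$$\Big|\int_{\Sigma_R}[\Theta(v)]\,\partial_tY\,d\HH^1\Big|\le C\ell^{1/2}(\DD+\ell^{2s}).$$

Set $\varrho=\ell$ in case (a) and $\varrho=h$ in case (b). On $\Sigma_R$ we have $|\partial_tY-\lambda\sin\theta|\le C\varrho(|\theta|+h)$ and $|[\chi(v)]|\le\|m\|$. By \eqref{tilt},
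\be\label{err}
\int_{\Sigma_R}|\partial_tY-\lambda\sin\theta|^2\,d\HH^1\le C\varrho^2\bar\omega,\qquad\int_{\Sigma_R}[\chi(v)]^2\,d\HH^1\le C\bar\omega.
\ee
Thus \eqref{min} becomes
$$\tfrac14\DD+\Big(\bar\omega-\lambda\int_{\Sigma_R}[\chi(v)]\sin\theta\,d\HH^1\Big)\le C\varrho\,\bar\omega+C\ell^{2s}.$$

In case (a), inequality \eqref{alg2} with both signs shows that the bracket is at least $(1-|\lambda|/\lambda_c)\bar\omega$. So $\DD+\bar\omega\le C\ell^{2s}$, and we conclude by \eqref{tilt} and \eqref{err}.

In case (b), the term $Ch\bar\omega$ is absorbed by means of \eqref{hom}, and by \eqref{alg2} the bracket controls $\int_{\Sigma_R}|\partial_tu-p\cos\theta-\lambda\sin\theta|^2\,d\HH^1$. We conclude by \eqref{err} and \eqref{hom}.
\end{proof}

\section{Splitting of multiple roads}\label{ssplit}

We now show that the network exchanges no traffic with its surroundings along $Z$. For this we need a first order expansion of $u$ on each side.

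\begin{prop}\label{first}
At almost every $z\in Z$, the function $u$ has an expansion of order $3/2$, and $y=O(r^{3/2})$ on $\Sigma$.
\end{prop}

\begin{proof}
We prove the statement with $3/2$ replaced successively by $s=5/6,\ 7/6,\ 3/2$.

By \eqref{arc} and Proposition \ref{pot}, $u-u(z)=O(r)$ on $\Sigma$. Let $\phi$ be the angle from the positive $y$-axis. The harmonic function $r^{5/6}\cos(5\phi/6)$ is comparable to $r^{5/6}$ in $\O_z^+$ near $z$. Using it as a barrier for $u-w$, and arguing similarly in $\O_z^-$, we get the case $s=5/6$, with $\lambda^\pm=0$.

Assume the statement for $s\in\{5/6,7/6\}$, and let $z$ be a density point of a uniform set $E$. By \eqref{dens}, at every small scale there are $a,b\in E$ with $B_{\ell/5}(z)\subset R$. The chord $[a,b]$ makes an angle $O(\ell^{s-1})$ with $t(z)$, so \eqref{U} holds with $Y_0=\lambda^-y$ and $q=\lambda^+-\lambda^-$. Proposition \ref{crude} and \eqref{tilt} give
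$$\int_{\Sigma_R}|\theta|+|\partial_tu-p|\,d\HH^1\le C\ell^{s+1/2}.$$
By \eqref{arc}, in the coordinates of the chord, both $y$ and $u-px$ oscillate by at most $C\ell^{s+1/2}$ on $\Sigma\cap B_{\ell/10}(z)$. Hence the directions of chords at consecutive dyadic scales differ by $O(\ell^{s-1/2})$. Summing over the scales, they differ by the same order from $t(z)$. In the coordinates at $z$ we thus have
$$y=O(r^{s+1/2}),\qquad u-u(z)-px=O(r^{s+1/2})\qquad\text{on }\Sigma.$$
Now apply Proposition \ref{app} to $u-P_z^\pm-(w-w_{s'})$ in $\O_z^\pm$, with $s'=s+1/3$ and $\alpha=1/3$. This gives the statement for $s'$.
\end{proof}

\begin{teo}\label{split}
Almost every $z\in Z$ lies in $\O$ and satisfies $\lambda^+=\lambda^-$ and $|\lambda^\pm|\le\lambda_c$.
\end{teo}

\begin{proof}
Let $z$ be a density point of a set $E$ that is uniform for Proposition \ref{first}. Fix an even integer $n$. By \eqref{dens}, for arbitrarily small $\ell$ there are $a_0,\dots,a_n\in E$ with
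$$a_i=z+\Big(\frac in-\frac12\Big)\ell\,t(z)+o(\ell),\qquad|a_n-a_0|=\ell.$$
Straighten the network in each of the $n$ disjoint squares with diagonals $[a_i,a_{i+1}]$, using the expansion at $a_i$. By Proposition \ref{crude} with $s=3/2$, the cost increases by at most $C\ell^3/n^2$, with $C$ independent of $n$.

We use the square $R$, the coordinates and the field $G$ attached to $a_0$, $a_n$ and $z$. Every point of $R$ outside the small squares is some $a_i$, or lies in a cone at some $a_i$. So the new network in $R$ is a polygonal line $y=\bar h(x)$, with $\bar h'=o(1)$. By \eqref{jump}, its flux is $\bar M(x)=M_0+o(1)$. By \eqref{grad}, \eqref{whit} and the pointwise form of \eqref{side}, the new flux above and below it is $(p,\lambda^\pm)+o(1)$, uniformly. Write the new total flux as $G+D^\perp\bar v$, and let $\bar v^\pm(x)$ be the traces of $\bar v$ on the polygonal line. Then
$$\partial_y\bar v=o(1),\qquad(\bar v^\pm)'=\lambda^--\lambda^\pm+o(1).$$

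Suppose that $E\subset\partial\O$. The polygonal line is inscribed in $\partial\O$, so $-C\ell^2\le\bar h\le0$. Replace it by the chord $[a_0,a_n]$, and replace $\bar v$ by $\bar v^-(x)$ in the region between them. The flux on the road changes by $o(\ell^2)$. In that region the flux changes from $(p,\lambda^+)+o(1)$ to $(p,0)+o(1)$. These two changes cost at most $o(\ell^3)$. Since the curvature of $\partial\O$ is positive, the length decreases by at least $c\ell^3$, with $c$ independent of $n$. For large $n$ this contradicts minimality.

Hence $E\Subset\O$. Put $\nu=(N-1)/N>0$. Take $\varphi,\psi\in C_c^\infty(0,1)$ with $\varphi\ge0$, and set $\varphi_\ell(x)=\ell^2\varphi(x/\ell)$ and $\psi_\ell(x)=\ell\psi(x/\ell)$. Replace the polygonal line by the two graphs
$$y=\bar h+\nu\varphi_\ell,\qquad y=\bar h-(1-\nu)\varphi_\ell,$$
and between them replace $\bar v$ by $\nu\bar v^++(1-\nu)\bar v^--\psi_\ell$. Up to $o(\ell^2)$, the upper road carries the flux $(1-\nu)\bar M+\psi_\ell$ and the lower one carries $\nu\bar M-\psi_\ell$. We give one lane to the upper road and $N-1$ lanes to the lower one. In the Taylor expansion of their cost the first order terms cancel, and the increase is at most
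$$\frac{\ell^3}2\int_0^1\Big(\frac{g''(m_0)}\nu\psi^2+\nu g(m_0)\varphi'^2\Big)+o(\ell^3).$$
Between the two roads the flux is $(p,\bar\lambda+\psi_\ell')+o(1)$, where $\bar\lambda=\nu\lambda^++(1-\nu)\lambda^-$. So the cost outside the network changes by
$$\frac{\ell^3}2\int_0^1\varphi\Big((\bar\lambda+\psi')^2-\nu(\lambda^+)^2-(1-\nu)(\lambda^-)^2\Big)+o(\ell^3).$$
Divide by $\ell^3$, let $\ell\to0$, and then let $n\to\infty$. Minimality gives
$$\int_0^1\Big(\frac{g''(m_0)}\nu\psi^2+\nu g(m_0)\varphi'^2-2\bar\lambda\varphi'\psi+\varphi\psi'^2\Big)\ge\nu(1-\nu)(\lambda^+-\lambda^-)^2\int_0^1\varphi.$$
Now replace $(\varphi,\psi)$ by $(\eps\varphi,\eps\psi)$ and let $\eps\to0^+$. The terms of order $\eps$ give $\lambda^+=\lambda^-$. Those of order $\eps^2$, with $\psi=\nu\bar\lambda\varphi'/g''(m_0)$, give $\bar\lambda^2\le g(m_0)g''(m_0)$.
\end{proof}

From now on we write $\lambda=\lambda^\pm$.

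\section{Higher order conditions on multiple roads}\label{sflat}

In this section $f\in C^{j,\beta}(\Ob)$, with $j\ge0$ and $0<\beta<1$. Then $w\in C^{\bar s}_{\rm loc}(\O)$, where $\bar s=j+2+\beta$. For a noninteger $s\in[3/2,\bar s]$, we say that $z\in Z\cap\O$ is {\it $s$-regular} if $u$ has an expansion of order $s$ at $z$ with $P_z^+=P_z^-=:P_z$, and
$$\int_{B_r}|\nabla u-\nabla P_z|=O(r^s).$$
By Section \ref{ssplit} and the bound on $\DD$ in Proposition \ref{crude}, almost every point of $Z$ is $3/2$-regular.

When $|\lambda|=\lambda_c$, Proposition \ref{fine} does not control the tilt of the roads. We obtain the flatness of $Z$ from a balance of moments instead.

\begin{lem}\label{bal}
If $E$ is a uniform set of $s$-regular points, $a,b\in E$, and $\ell=|b-a|$ is small, then
$$|m(a)-m(b)|\le C\ell^s,\qquad|t(a)\cdot(b-a)^\perp|\le C\ell^{s+1}.$$
\end{lem}

\begin{proof}
Put $S(\xi)=\xi\otimes\xi-\frac12|\xi|^2\,{\rm Id}$ and $T=S(\s)\LL^2+\tau(m)\,t\otimes t\,\HH^1\lfloor\Sigma$. For $\Psi\in C_c^\infty(\O;\R^2)$, transport $\Sigma$ and the stream function of $J-\nabla w$ by the map ${\rm id}+\eps\Psi$. The derivative of the cost at $\eps=0$ is
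$$\int D\Psi:dT+\int\s\cdot\big(D^2w\,\Psi-D\Psi\,\nabla w+\dive\Psi\,\nabla w\big).$$
The field in brackets differs from $-f\Psi$ by a compactly supported divergence free field, and $\s$ is a gradient. Hence $\dive T=-f\s$ in $\O$.

Let $W=P_a+w-w_s$, with $w_s$ taken at $a$. Then $-\Delta W=f$ and $\dive S(\nabla W)=-f\nabla W$. Let $L$ be the field $z\mapsto(z-b)^\perp$, whose gradient is antisymmetric. We have
$$\dive(J-\nabla W)=0,\qquad\dive\big((T-S(\nabla W))L\big)=-f\,(\s-\nabla W)\cdot L.$$
In the square $R$ with diagonal $[a,b]$ we have $|L|\le\ell$ and $\int_R|\s-\nabla W|\le C\ell^s$, and on its sides $|\s-\nabla W|\le C\ell^{s-1}$.

Test both identities in $R$ with $1\wedge(d(x)/\eps-1)_+$, and let $\eps\to0$. Near $a$ and $b$ the absolutely continuous parts do not contribute in the limit, because $\int_{B_r}|\s|^2=o(r)$. The parts on $\Sigma$ converge, because $a$ and $b$ are Lebesgue points. Up to sign, their limits are $m(a)-m(b)$ in the first identity and $\tau(m(a))\,t(a)\cdot L(a)$ in the second. The remaining terms are $O(\ell^s)$ and $O(\ell^{s+1})$ respectively.
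\end{proof}

\begin{teo}\label{flat}
At almost every $z\in Z$,
$$(w-w_{\bar s})\big(z+x\,t(z)\big)=o(|x|^{\bar s})\qquad\text{as }x\to0.$$
\end{teo}

\begin{proof}
{\it Step 1.} Assume that almost every point of $Z$ is $s$-regular. We claim that at almost every $z\in Z$
\be\label{gain}
u-P_z=O(r^{s+1/2})\ \text{ on }\Sigma,\qquad\int_{B_r}|\nabla u-\nabla P_z|=O(r^{s+1}).
\ee
Let $z$ be a density point of a uniform set $E$. We may assume that one of the relations $|\lambda|<\lambda_c$, $\lambda=\lambda_c$, $\lambda=-\lambda_c$ holds on all of $E$. For $z'=(x',y')\in E$ close to $z$, Lemma \ref{bal} gives
$$y'=O(|x'|^{s+1}),\qquad t(z')=t(z)+O(|x'|^s),\qquad m(z')=m(z)+O(|x'|^s).$$
In the frame at $z'$, the vector $\nabla P_{z'}(z')$ has components $p(z')$ and $\lambda(z')$. On $E$, both $p$ and $\lambda_c$ are Lipschitz functions of $m$. So \eqref{whit} gives $\partial_xP_z(x',0)=p+O(|x'|^{s-1})$ along a sequence $x'\to0$. The left side is a polynomial of degree less than $s-1$, hence $\partial_xP_z(x,0)\equiv p$. If $|\lambda|=\lambda_c$, the same argument gives $\partial_yP_z(x,0)\equiv\lambda$.

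At any small scale, choose $a,b\in E$ with $B_{\ell/5}(z)\subset R$. These points are within $C\ell^{s+1}$ of the tangent line at $z$. Compose $P_z$ with the rigid motion close to the identity that takes the line $ab$ to this tangent line, and the projection of $z$ on $ab$ to $z$. Up to a constant we obtain a function $U=px+Y_0$ that satisfies \eqref{U} and the assumptions of Proposition \ref{fine}, with $\nabla U=\nabla P_z+O(\ell^s)$. That proposition, the Cauchy--Schwarz inequality and \eqref{arc} give \eqref{gain}.

{\it Step 2.} Let $s'$ be a noninteger with $s<s'\le\min\{s+1/2,\bar s\}$. We show that almost every point is $s'$-regular.

Let $n\ge2$ be the integer in $(s,s')$; if there is none, the polynomials of degree $n$ below are zero. Subtracting from $w_{s'}-w_s$ a multiple of ${\rm Re}(x+iy)^n$, we get a homogeneous polynomial $Q$ that vanishes on $\{y=0\}$. By Proposition \ref{first}, $Q=O(r^{n+1/2})$ on $\Sigma$. The function $u-P_z-Q-(w-w_{s'})$ is harmonic and $O(r^s)$ in $\O_z^\pm$, and by \eqref{gain} it is $O(r^{s'})$ on $\Sigma$. Proposition \ref{app}, with $\alpha=1/2$, gives an expansion of order $s'$ with
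$$P_z^\pm=P_z+Q+c^\pm\,{\rm Im}(x+iy)^n.$$
Note that $\nabla P_z^+(z)=\nabla P_z^-(z)$ at all these points. Let $z$ be a density point of a uniform set for the new expansions, and let $z'\to z$ in that set. By \eqref{whit},
$$n\,|c^+-c^-|\,|z'-z|^{n-1}=|\nabla(P_z^+-P_z^-)(z')|\le C|z'-z|^{s'-1}.$$
Hence $c^+=c^-$. The integral bound required for $s'$-regularity follows from \eqref{gain}.

{\it Step 3.} After finitely many steps, almost every point is $s$-regular and satisfies \eqref{gain} with $s=\bar s$. Let $z=0$ be a density point of a corresponding uniform set $E$. Given $r_i\to0$, set
$$u^i=r_i^{-s}(u-P_0)(r_i\,\cdot),\qquad w^i=r_i^{-s}(w-w_s)(r_i\,\cdot).$$
Along a subsequence, $w^i\to w^\infty$ in $C^1_{\rm loc}(\R^2)$ and $u^i\to u^\infty$ in $C^1_{\rm loc}(\{y\ne0\})$. The difference $u^\infty-w^\infty$ is harmonic in $\{y\ne0\}$ and bounded by $Cr^s$.

Given $x\in\R$, use \eqref{dens} to choose $z_i\in E$ with $z_i/r_i\to(x,0)$. By \eqref{whit}, the polynomials $r_i^{-s}(P_{z_i}-P_0)(r_i\,\cdot)$ have a limit point $Q_x$, which is bounded locally uniformly in $x$. By \eqref{gain}, $Q_x(x,0)=0$. The expansions at $z_i$ give
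$$|u^\infty-Q_x|(x,y)+|y|\,|\nabla u^\infty-\nabla Q_x|(x,y)\le C|y|^s\qquad\text{for }y\ne0.$$
So $u^\infty(x,y)\to0$ as $y\to0$, while $\nabla u^\infty$ is locally bounded and has the same limit from both sides. Therefore $u^\infty-w^\infty$ extends to an entire harmonic function. It is bounded by $Cr^s$ for all $r>0$, and $s$ is not an integer, so it vanishes. Thus $w^\infty(x,0)=0$ for all $x$. As the sequence $r_i$ was arbitrary, the theorem follows.
\end{proof}

\section{Existence of optimal networks}\label{sex}

The condition in Theorem \ref{flat} can be destroyed, at all points and in all directions, by an arbitrarily small perturbation of $f$. We use a lacunary series, as in the classical work of Hardy \cite{ha}.

\begin{lem}\label{rough}
For every noninteger $s>0$ there is $W\in C^s(\R^2)$ with the following property: there are no point $z$, unit vector $t$ and polynomial $P$ such that $W(z+xt)=P(x)+o(|x|^s)$ as $x\to0$.
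\end{lem}

\begin{proof}
Let $\nu_n=2^{n^2}$. The lacunary series
$$W(x_1,x_2)=\sum_{n\text{ odd}}\nu_n^{-s}\cos(\nu_nx_1)+\sum_{n\text{ even}}\nu_n^{-s}\cos(\nu_nx_2)$$
defines a bounded function of class $C^s$. Suppose that $z,t,P$ exist, and say $t_1\ne0$. We may assume $\deg P<s$, so that $|W(z+xt)-P(x)|\le C|x|^s$ on $\R$.

Take a Schwartz function $\psi$ such that $\int\psi(x)e^{i\xi x}\,dx$ equals $1$ for $\xi=t_1$ and vanishes unless $\xi/t_1\in(1/2,2)$. Since $\psi$ is orthogonal to polynomials, dominated convergence gives
$$\int W(z+xt/\nu_n)\,\psi(x)\,dx=o(\nu_n^{-s}).$$
But for large odd $n$ only the $n$-th term of the series contributes, and the integral has modulus $\nu_n^{-s}/2$.
\end{proof}

\begin{teo}\label{main}
Let $\O$, $H$ and $k$ be as in the Introduction. Let $\mathcal Y$ be the space of zero mean functions in $C^\infty(\Ob)$, in $C^j(\Ob)$ with $j\ge0$, or in $L^q(\O)$ with $1<q<\infty$. For all $f$ in a dense $G_\delta$ subset of $\mathcal Y$ the following hold.
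\begin{itemize}
\item[(i)] Problem \eqref{pb} has a solution. Its solutions are exactly the relaxed solutions, and they satisfy $|m|<m_*$ almost everywhere.
\item[(ii)] Every minimizing sequence of \eqref{pb} has a subsequence that converges to a solution $(\Sigma,J)$ in the sense of Proposition \ref{lsc}, with $\HH^1(\Sigma_n)\to\HH^1(\Sigma)$.
\end{itemize}
Moreover, $V_g(f)=V_\tau(f)$ for every $f\in X$.
\end{teo}

\begin{proof}
By Proposition \ref{usc}, the sets $\{\delta<1/i\}$ are open in $X$, hence in $\mathcal Y$. We show that they are dense.

Let $f_0$ be smooth with zero mean, and let $j\ge0$. Take $W$ from Lemma \ref{rough} with $s=j+5/2$, and let $f_1\in C^{j,1/2}(\R^2)$ be $-\Delta W$ minus its mean over $\O$. For $\eps\ne0$, the Newtonian potential of $(f_0+\eps f_1)1_\O$ differs from $\eps W$ by a function that is smooth in $\O$. So the conclusion of Theorem \ref{flat} fails at every point of $\O$ and in every direction. Hence $\HH^1(Z)=0$ for every relaxed solution, that is, $\delta(f_0+\eps f_1)=0$.

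Taking $\eps$ small and then mollifying $f_1$, we find smooth elements of the open set $\{\delta<1/i\}$ arbitrarily close to $f_0$ in $C^j(\Ob)$. As $f_0$ and $j$ are arbitrary, this set is dense in $\mathcal Y$. By Baire's theorem, $\{\delta=0\}$ is a dense $G_\delta$ in $\mathcal Y$.

Let $\delta(f)=0$. Every relaxed solution then has $|m|\le m_*$. The inequality is strict almost everywhere by the first assertion of Proposition \ref{pot}, whose proof only uses $f\in X$. On such a solution $\EE_g=\EE_\tau$, while $\EE_g\ge\EE_\tau$ on all pairs. This proves (i), and $V_g(f)=V_\tau(f)$. The last equality extends to $X$ by density and continuity.

For (ii), a minimizing sequence of $\EE_g$ is also minimizing for $\EE_\tau$, so a subsequence converges to a solution $(\Sigma,J)$. Let $\tau_\eps\le g-\eps$ be defined like $\tau$, with $k-\eps$ in place of $k$. Proposition \ref{lsc} gives
$$\EE_{\tau_\eps}(\Sigma,J)\le\EE_g(\Sigma,J)-\eps\limsup_n\HH^1(\Sigma_n),$$
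that is,
$$\limsup_n\HH^1(\Sigma_n)\le\int_\Sigma\frac{g(m)-\tau_\eps(m)}\eps\,d\HH^1.$$
Since $|m|<m_*$, the integrand equals $1$ for small $\eps$ at almost every point. It is at most the optimal number of lanes for $\tau_\eps(m)$, which is uniformly bounded. Letting $\eps\to0$ and using Go\l\k{a}b's theorem, we obtain the convergence of the lengths.
\end{proof}

\begin{oss}
The proof also gives explicit data for which (i) and (ii) hold, namely $f_0+\eps f_1$ for every smooth $f_0$ with zero mean and every $\eps\ne0$. The function $f_1$ does not depend on $H$ or $k$.
\end{oss}

\section{Two examples}\label{sexam}

Let $\mu>0$ be the point where $g(m)/m$ attains its minimum $c_0$. Then $\tau_\R(m)=c_0|m|$ for all $|m|\ge\mu$, whereas $\tau(m)=c_0|m|$ only for $|m|=\mu,2\mu,\dots$ Take a segment $[0,L]\times\{0\}\subset\O$ and a function $M$ on $[0,L]$, and define $f$ by
$$\langle f,\phi\rangle=c_0\int_\O\partial_x\phi+\int_0^LM(x)\,\partial_x\phi(x,0)\,dx.$$
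Testing \eqref{adm} with $\phi=c_0x$, we find a constant $C_f$ such that every admissible pair satisfies
\be\label{cal}
\EE_\vartheta(\Sigma,J)=C_f+\frac12\int_\O|\s-c_0e_1|^2+\int_\Sigma\big(\vartheta(m)-c_0\,m\,t_1\big)\,d\HH^1.
\ee
The last integrand is nonnegative for $\vartheta=g,\tau,\tau_\R$. Orient $t$ so that $t_1\ge0$, and test \eqref{adm} with functions of $x$. For almost every $x\in(0,L)$, the roads that meet the vertical line through $(x,0)$ satisfy
\be\label{slice}
\sum_im_i+\int(\s_1-c_0)\,dy=M(x).
\ee

\begin{exam}\label{gap}
Let $M=\frac32\mu$ on $[\eps,L-\eps]$, and let $M$ go linearly to zero at the two ends. Then $f\in X$, and the segment itself, with $m=M$ and $\s=c_0e_1$, gives $V_{\tau_\R}(f)\le C_f+C\eps$.

Now take any admissible pair and $x\in(\eps,L-\eps)$. If $|\sum m_i-\frac32\mu|\le\mu/4$, subadditivity gives $\sum(\tau(m_i)-c_0m_i)\ge c>0$. Otherwise \eqref{slice} gives $\int|\s_1-c_0|^2\,dy\ge c$. By \eqref{cal}, $V_\tau(f)\ge C_f+c'(L-2\eps)$, with $c'>0$ independent of $\eps$.

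So $V_{\tau_\R}(f)<V_g(f)$ for small $\eps$. By continuity, the strict inequality holds on a nonempty open subset of $X$. This set contains smooth data for which \eqref{pb} has a solution.
\end{exam}

\begin{exam}\label{nonex}
Let $M\equiv2\mu$, so that $f$ is a measure with atoms at the ends of the segment. Join the ends by two arcs, each carrying the flux $\mu$, and let them tend to the segment in $C^1$. By \eqref{cal}, $V_g(f)=C_f$.

A solution of \eqref{pb} would therefore have $\s=c_0e_1$, and $m=\mu$, $t=e_1$ almost everywhere on $\Sigma$. Being connected, $\Sigma$ would be contained in a horizontal line, and this contradicts \eqref{slice}. Hence \eqref{pb} has no solution for this datum.
\end{exam}

\appendix
\section{A boundary estimate for harmonic functions}

The following pointwise Schauder estimate is of a known type (compare \cite{lz}). We give a proof of the form used above.

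\begin{prop}\label{app}
Let $0<s<s'\le s+\alpha$, with $s'$ not an integer. Let $D\subset\R^2$ be an open set such that, near the origin,
$$\{y>C_0r^{1+\alpha}\}\subset D\subset\{y>-C_0r^{1+\alpha}\}.$$
Let $\phi$ be harmonic in $D$ and continuous up to $\partial D$ near the origin, with $\phi=O(r^s)$ in $D$ and $\phi=O(r^{s'})$ on $\partial D$. Then $\phi=Q+O(r^{s'})$ in $D$, where $Q$ is a linear combination of the polynomials ${\rm Im}(x+iy)^n$ with $s\le n<s'$.
\end{prop}

\begin{proof}
Fix a small radius $\rho$ and put $\eta=2C_0(4\rho)^{1+\alpha}$. Comparing with the harmonic measure of the circular part of the boundary of $B_{4\rho}\cap\{y>-\eta\}$, we get
$$|\phi|\le C\rho^{s'}+C\rho^{s-1}(y+\eta)\qquad\text{in }D\cap B_{3\rho}.$$
In particular, $|\phi|\le C\rho^{s'}$ at the points of this set with $y\le\eta$.

Let $\phi_\rho$ be the bounded harmonic function in the upper half of $B_{2\rho}$ that vanishes on the diameter and equals $\phi(x,y+\eta)$ on the arc. Extend it to $B_{2\rho}$ as an odd function of $y$. Then $|\nabla\phi_\rho|\le C\rho^{s-1}$ in $B_{3\rho/2}$, and the maximum principle gives
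$$|\phi-\phi_\rho|\le C\rho^{s'}\ \text{ in }D\cap B_\rho,\qquad\text{hence}\qquad|\phi_\rho-\phi_{\rho/2}|\le C\rho^{s'}\ \text{ in }B_{\rho/2}.$$
We now apply Cauchy's estimates and sum over dyadic radii. The Taylor coefficients of $\phi_\rho$ of order $n<s'$ converge as $\rho\to0$, with error $O(\rho^{s'-n})$, to those of a harmonic polynomial $Q$ that is odd in $y$. The derivatives of order $n=\lceil s'\rceil$ are $O(\rho^{s'-n})$ in $B_{\rho/4}$. Thus $|\phi_\rho-Q|\le C\rho^{s'}$ in $B_{\rho/4}$. Finally, $Q$ has no terms of degree less than $s$, because $\phi=O(r^s)$.
\end{proof}

\end{document}
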